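# Coalition-Optimal Learning with Heterogeneous Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that face different bandit problems are free to stop sharing data, alone or in groups. A bound on the total regret does not say whether some group would gain by leaving. We ask whether one algorithm can give every subset of agents, simultaneously, the minimax regret that the subset could secure on its own. For $M$ agents playing $d$-dimensional linear contextual bandits for $T\ge\max\{M,d^2\}$ rounds, we show that it can, up to logarithmic factors. The decision sets may be infinite and adaptively chosen, and the known bounds on the distances between the agents' parameters may be arbitrary. The result follows from a regret bound that holds on all subsequences of play at once and has no dimension factor in its dissimilarity term. We show that no deterministic algorithm satisfies this subsequence bound.

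## 1 Introduction

Sharing data among similar learners lowers their total regret. Do et al. [2023] quantify this for linear contextual bandits whose parameters lie within distance $\varepsilon$ of one another. Their algorithm, H-LinUCB, has group regret $\tilde O(d\sqrt{MT}+\min\{\varepsilon dMT,dM\sqrt T\})$. They observe that heterogeneity differs from misspecification because an agent can fall back on its own data.

A group of agents has the same option, and there are $2^M-1$ groups. Can one algorithm match the fallback guarantee of each of them? There are three difficulties.

- **Amplification.** Fitting a linear model to data biased by $\varepsilon$ can produce errors of order $\varepsilon\sqrt d$ on new actions. Even if such errors are rare overall, they may all fall on one group.
- **The cost of checking.** Finding these errors requires continued exploration. A group of nearly identical agents cannot afford to explore at the rate that a more diverse group needs.
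- **Overlap.** Each agent belongs to many groups, whose sizes and diameters call for different data and different tuning.

In this work, we allow a separate known bound $\varepsilon_{ij}$ on the distance between each pair of parameters. Writing $\varepsilon_B$ for the largest bound within a set $B$, define

$$\Phi(S)=\min_{\text{partitions }\mathcal P\text{ of }S}\ \sum_{B\in\mathcal P}\Big(d\sqrt{|B|T}+\varepsilon_B|B|T\Big).\tag{1}$$

**Motivating application.** Suppose that several retailers share a recommendation service. Those with similar customers could leave and run a service of their own. The operator would like to promise that no such group can obtain a much better worst-case guarantee by doing so.

**Contributions.**

- First, we give an algorithm, CoreLin, under which every set $S$ of at most $T$ agents has expected regret $O(\Phi(S)\log^2(2MT))$. The size restriction disappears if agents act in turn.
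- Second, we show that a set $S$ working alone has minimax regret $\Omega(\Phi(S)/\log^2(2|S|))$ when $T\ge d^2$. Hence CoreLin is nearly minimax optimal for all these coalitions at once.
- Third, taking $S=[M]$ and equal bounds, we find that the lower bound of Do et al. is tight up to logarithms when $T\ge\max\{M,d^2\}$. This removes the factor $d$ from their term $\varepsilon dMT$ and rules out the term $\varepsilon\sqrt d\,MT$ that they conjectured for the lower bound.
- Finally, we show that H-LinUCB can give an individual agent linear regret, and that our subsequence bound requires randomization.

These results are statistical. CoreLin communicates in every round and maintains a net whose size is exponential in $d$.

## 2 Related work

The model is due to Do et al. [2023] and extends the multi-armed model of Wang et al. [2021]. Treating heterogeneity as misspecification and processing the $MT$ steps in sequence gives group regret $\tilde O(d\sqrt{MT}+\varepsilon\sqrt d\,MT)$ [Foster et al., 2020]. For general misspecification, the factor $\sqrt d$ is essentially necessary [Du et al., 2020, Lattimore et al., 2020]. Cesa-Bianchi et al. [2013] bound the total regret when similarity is described by a graph. Huang et al. [2025] obtain matching bounds on total and individual regret when the parameters are drawn from a Gaussian population and the action set is fixed and shared. Their agents are exchangeable, whereas ours may face entirely different decision sets.

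A second line of work studies who pays for exploration [Raghavan et al., 2018, Baek and Farias, 2021, Blanchard and Goyal, 2025] and whether agents have an incentive to collaborate [Barnea et al., 2026]. Krishnamurthy et al. [2026] study the core of a cooperative game whose values are bandit regrets. These works concern agents with a common reward model. With a common linear parameter, uniform-PAC bounds [He et al., 2021] already control regret on every subsequence of sequential play. Proposition 5.2 shows that this route loses a factor of nearly $\sqrt d$ when parameters differ.

The closest idea to ours is that of Amortila et al. [2024]. They avoid amplification under covariate shift by comparing predictors only where those predictors disagree substantially. We use an online version of this filter, built from defensive forecasting [Vovk et al., 2005] and specialists [Freund et al., 1997]. We also borrow layered elimination from Auer [2002], determinant doubling from Abbasi-Yadkori et al. [2011], and regularized inverse-propensity estimates from Camilleri et al. [2021]. Lemma 4.1 is an equivalence argument in the style of Kiefer and Wolfowitz [1960]. Our main new step uses a single design either to advance all relevant pooled estimates or to certify that a rarely taken sample suffices.

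## 3 Preliminaries

**Multi-agent linear contextual bandits.** A *step* is a pair $s=(t,m)\in[T]\times[M]$, and steps are ordered lexicographically. At the start of round $t$, an adversary who knows the past reveals a decision set $\mathcal D_s$ for each step of the round. Coordinated by a server, the agents choose actions $x_s\in\mathcal D_s$ before seeing any reward of that round. Agent $m$ receives $y_s=\langle x_s,\theta_m\rangle+\eta_s$.

Let $\mathcal F_s$ be generated by the decision sets through round $t$ and by the algorithm's random draws and the rewards at all steps before $s$.

**Assumption 3.1.** The fixed parameters $\theta_m$ and the nonempty compact sets $\mathcal D_s$ lie in the Euclidean unit ball $\mathbb B\subset\mathbb R^d$. Given $\mathcal F_s$ and the draw at step $s$, the noise $\eta_s$ is zero-mean and 1-sub-Gaussian. The server knows a pseudometric $(\varepsilon_{ij})$ with $\|\theta_i-\theta_j\|_2\le\varepsilon_{ij}$.

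Any symmetric table of bounds can be replaced by its shortest-path closure, so the triangle inequality costs nothing. The $\varepsilon$-MALCB problem of Do et al. is the case $\varepsilon_{ij}=\varepsilon$ for all $i\ne j$.

**Regret.** Let

$$r_s=\max_{x\in\mathcal D_s}\langle x-x_s,\theta_m\rangle,\qquad \bar r_s=\mathbb E[r_s\mid\mathcal F_s],\qquad \mathcal R(S)=\sum_{t\le T}\sum_{m\in S}r_{(t,m)}.$$

**Definition 3.1 (Stability).** Let $\mathcal R^\star(S)$ be the minimax expected regret of the problem that contains only the agents in $S$. An algorithm for all $M$ agents is *$\kappa$-stable* if $\mathbb E\mathcal R(S)\le\kappa\mathcal R^\star(S)$ on every instance and for every $S\subseteq[M]$.

These are the inequalities of the approximate core of the cost game $\mathcal R^\star$, without side payments.

**Remark 3.1.** For $\varepsilon$-MALCB and $|S|=k$, the quantity $\Phi(S)$ is within a factor of two of $d\sqrt{kT}+\min\{\varepsilon kT,dk\sqrt T\}$. For the upper bound, use one block or all singletons. For the lower bound, note that every partition costs at least $d\sqrt{kT}$ in total and at least $\min\{\varepsilon T,d\sqrt T\}$ per agent.

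**Notation.** For a matrix $V\succeq0$, let $\|z\|_V^2=z^\top Vz$. For a set $A$, let $|z|_A=\max_{x\in A}|\langle x,z\rangle|$. We write $z_+=\max\{z,0\}$. The constants $c$, $C$ and those in $O(\cdot)$ are universal. Ties are broken by a fixed measurable rule.

## 4 Main Results

Section 4.1 gives the algorithm and its guarantees, and Section 4.2 gives the lower bound. Proofs are in the appendices.

### 4.1 CoreLin Algorithm

Fix $\delta\in(0,1)$ and set

$$K=\lceil\log_2(2MT)\rceil,\quad L=\log_2(12MT/\delta),\quad \beta=420dL,\quad \Gamma=2K\beta,$$

$$\Delta_\ell=2^{-\ell},\qquad \gamma_\ell=\frac{\Delta_\ell^2}{\beta},\qquad \rho_{\ell j}=\frac{\Delta_j^2}{\gamma_\ell},\qquad \alpha_\ell=\frac{\Delta_\ell}{16L\Gamma}.$$

The *level* $\ell$ indexes accuracy, and $j\ge\ell$ indexes dissimilarity. Let $\mathcal N\subset\mathbb B$ be a $\Delta_K$-net of $\mathbb B$ with at most $(12MT)^d$ points. For the analysis, $\theta_i^\circ$ denotes a point of $\mathcal N$ nearest to $\theta_i$.

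Given a distribution $\pi$ on actions and $\rho>0$, write

$$\Sigma=\mathbb E_\pi[xx^\top],\qquad G=(I+\rho\Sigma)^{-1},\qquad H=G\Sigma=(I-G)/\rho.$$

These matrices commute, and

$$0\preceq G\preceq I,\qquad G\Sigma G\preceq H\preceq I/\rho,\qquad H\preceq\Sigma.\tag{2}$$

**Lemma 4.1 (Design).** *For every nonempty compact $A\subseteq\mathbb B$, every $\rho>0$ and every nonempty finite family $W_i\succeq0$, there are a distribution $\pi$ on $A$ and a probability vector $\nu$ such that*

$$\max_{x\in A}\sum_i\nu_i\|Gx\|_{W_i}^2\le\phi:=\min_i\operatorname{tr}(W_iH).$$

We take the $W_i$ to be inverse information matrices. If $\phi$ is large, a sample from $\pi$ is informative for all of them. If $\phi$ is small, the reward of $Gx$ is already well estimated for every action $x$. The reward of the remainder $(I-G)x$ can then be estimated from one sample with variance $O(\rho)$.

**Pools.** For $(i,j)\in[M]\times[K]$, the members of *pool* $(i,j)$ are the agents $m$ with $\varepsilon_{im}\le\Delta_j$. The pool stores $V_{ij}$ and $b_{ij}$, initially $I$ and $0$. At the start of each round it freezes

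$$\bar V_{ij}=V_{ij},\qquad \hat\theta_{ij}\in\arg\min_{\theta\in\mathcal N}\Big\{\tfrac12\|\theta\|^2_{V_{ij}-I}-\langle b_{ij},\theta\rangle\Big\}.\tag{3}$$

It is *open* while $\det V_{ij}\le2\det\bar V_{ij}$, and *closed* otherwise.

For agent $m$ and a set $A$, *test* $(\ell,j)$ applies Lemma 4.1 with $\rho=\rho_{\ell j}$ and $W_i=\bar V_{ij}^{-1}$, ranging over the pools $(i,j)$ that contain $m$. The test *passes* if $\phi\le\gamma_\ell$.

**Options.** A failed test defines an option Learn$(\ell,j)$. This option plays $x_s\sim\pi$. Every open pool $(i,j)$ containing $m$ then *admits* the step, adding $H$ to $V_{ij}$ and, once the reward arrives, $Gx_sy_s$ to $b_{ij}$.

At each level, the passing test with the largest $j$ defines an option Audit$(\ell)$, which also plays $x_s\sim\pi$. Whether or not this option is drawn, we form the estimate

$$\tilde\theta_{s,\ell}=G\sum_i\nu_i\hat\theta_{ij}+\Gamma\,\mathbf 1\{\text{Audit}(\ell)\text{ is drawn}\}\,Gx_sy_s.\tag{4}$$

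**Gamblers.** Each level $\ell$ has a *gambler* $g=(i,\theta)$ for every pair in $[M]\times\mathcal N$. The gambler has wealth $w_g$, initially 1, and a stake $\Lambda_g$ that is reset to 0 in each round. It is *active* at a step of agent $m$ if $\varepsilon_{im}\le\Delta_\ell$ and $\alpha_\ell\Lambda_g\le1/80$. The prediction on the set $A$ is

$$u\in\arg\min_{u'\in\mathbb R^d}\sum_{\text{active }g=(i,\theta)}w_g\big(|\theta-u'|_A-6\Delta_\ell\big)_+,\tag{5}$$

with $u=0$ if no gambler is active. A minimizer exists because the objective depends only on the projection onto the span of $A$, where it is coercive.

The subgradient condition for (5) supplies *bets* $\lambda_g\in[0,1]$ and $a_g\in\operatorname{conv}(A\cup-A)$ satisfying

$$\sum_gw_g\lambda_ga_g=0,\qquad\langle a_g,\theta-u\rangle=|\theta-u|_A.\tag{6}$$

For an active gambler, $\lambda_g=0$ if $|\theta-u|_A<6\Delta_\ell$ and $\lambda_g=1$ if $|\theta-u|_A>6\Delta_\ell$. Inactive gamblers have $\lambda_g=0$. At the end of the round, we sum over the steps at which level $\ell$ made a prediction and update

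$$X_g=\alpha_\ell\sum_s\lambda_{g,s}\langle a_{g,s},\tilde\theta_{s,\ell}-u_{s,\ell}\rangle,\qquad w_g\leftarrow w_g\max\{1+X_g,\tfrac12\}.\tag{7}$$

**Algorithm 1 (CoreLin).** In each round:

1. Freeze the pools by (3) and reset all stakes.
2. For each step $s$ of the round, in order, set $A_1=\mathcal D_s$ and do the following.
   - For $\ell=1,\dots,K$:
     - Run tests $(\ell,j)$ on $A_\ell$ for $j=\ell,\dots,K$.
     - If all fail, set $p_{s,\ell}=1/(2K)$, offer each Learn$(\ell,j)$ with probability $p_{s,\ell}/K$, and stop the loop over $\ell$.
     - Otherwise, let $j_\ell$ be the largest passing index and set $p_{s,\ell}=4^{\ell-j_\ell}/(2K)$. Offer Audit$(\ell)$ with probability $p_{s,\ell}$. For each $j>j_\ell$, offer Learn$(\ell,j)$ with probability $p_{s,\ell}/K$.
     - Compute $u_{s,\ell}$ and the bets on $A_\ell$, and add $\lambda_g$ to each $\Lambda_g$.
     - Set $A_{\ell+1}=\{x\in A_\ell:\max_{x'\in A_\ell}\langle u_{s,\ell},x'-x\rangle\le16\Delta_\ell\}$.
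   - Draw at most one option, with the offered probabilities, and execute it. If none is drawn, play any action in the last set constructed.
3. Observe the rewards and apply (7).

The options at level $\ell$ have total probability at most $2p_{s,\ell}\le1/K$, so the draw is well defined. All tests, probabilities, predictions and bets of a round are determined as soon as its decision sets are revealed.

Let $O_{ij}$ be the set of pairs $(s,\ell)$ such that the agent of $s$ belongs to pool $(i,j)$, the pool is open before the draw at $s$, and Learn$(\ell,j)$ is offered.

**Lemma 4.2 (Pools).** *Each pool closes in at most $dL$ rounds. With probability at least $1-\delta/2$, every pool satisfies:*

*(a) $\|\hat\theta_{ij}-\theta_i^\circ\|^2_{\bar V_{ij}}\le\beta$ in every round;*

*(b) $\sum_{(s,\ell)\in O_{ij}}p_{s,\ell}\Delta_\ell^2\le14dLK\beta$.*

**Lemma 4.3 (Gamblers).** *Outside an event of probability at most $\delta/2$, if (a) holds for all pools, then for all $i$ and $\ell$ the stakes of the level-$\ell$ gambler $(i,\theta_i^\circ)$, summed over all rounds, are at most $28dL/(\alpha_\ell\Delta_\ell)$.*

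The idea is that a gambler holding the right parameter profits whenever the prediction is poor, while (6) keeps the total wealth nearly constant. Poor predictions are therefore few, although the algorithm cannot tell which ones they are.

**Theorem 4.1 (Every subsequence).** *Under Assumption 3.1, the following holds for CoreLin with probability at least $1-\delta$. Let $i\in[M]$ and $\varepsilon\ge0$ be arbitrary. Let $J$ be any set of steps, possibly chosen in hindsight, whose agents $m$ all satisfy $\varepsilon_{im}\le\varepsilon$ and which has at most $q$ steps in each round. Then*

$$\sum_{s\in J}\bar r_s\le C\Big(\varepsilon|J|+dL^2\sqrt{|J|}+dL^2q\Big).$$

The first term carries neither a dimension factor nor a logarithm.

**Theorem 4.2 (Every coalition).** *With probability at least $1-2\delta$, all $S\subseteq[M]$ satisfy*

$$\mathcal R(S)\le CL^2\big(\Phi(S)+d|S|\big).$$

*For $\delta=1/(2MT)$, every $S$ with $|S|\le T$ has $\mathbb E\mathcal R(S)\le C\,\Phi(S)\log^2(2MT)$.*

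**Remark 4.1.** The term $d|S|$ comes from simultaneous play. Suppose that agents act in turn and report immediately, as the pseudocode of H-LinUCB permits. Treat each step as a separate round in which all other agents receive the decision set $\{0\}$. Theorem 4.1 then applies with horizon $MT$ and $q=1$. The bound on expected regret follows for every $S$, with no restriction on its size.

### 4.2 Lower bound

**Theorem 4.3.** *If $T\ge d^2$, then every pseudometric and every nonempty $S$ satisfy*

$$\mathcal R^\star(S)\ge\frac{\Phi(S)}{96\log_2^2(2|S|)}.$$

*For $\varepsilon$-MALCB, $\mathcal R^\star(S)\ge c\,\Phi(S)$. Both bounds also hold when agents act in turn.*

The $\varepsilon$-MALCB case is the lower bound of Do et al. [2023]. Combining the two theorems answers our question.

**Corollary 4.1.** *If $T\ge\max\{M,d^2\}$, then CoreLin is $O(\log^4(2MT))$-stable for every pseudometric, and $O(\log^2(2MT))$-stable for $\varepsilon$-MALCB. If agents act in turn, $T\ge d^2$ suffices.*

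## 5 Two Examples

We give two examples that show why existing methods do not yield these guarantees.

**Proposition 5.1.** *Let $d\ge2$, $M=T\ge4d$ and $\varepsilon=1/\sqrt{2T}$. There is an $\varepsilon$-MALCB instance on which H-LinUCB, tuned as in Theorem 4.2 of Do et al., gives one agent regret at least $T-1$.*

That agent could guarantee $\tilde O(d\sqrt T)$ alone. The second example applies to all algorithms.

**Proposition 5.2.** *Let $d\ge2$, $T=M^2$, $\varepsilon>0$ and $\Delta=c\min\{1,\varepsilon\sqrt{d/\ln(2M)}\}$. For every algorithm, there is a noiseless $\varepsilon$-MALCB instance on which, with probability at least $1/4$, at least $M/4$ steps in distinct rounds have $r_s=\Delta$.*

Take $\varepsilon=d^{-1/2}$, $M=d^3$ and $\delta=1/8$, and let $d$ grow. A version of Theorem 4.1 with $r_s$ in place of $\bar r_s$ would then need a factor $\Omega(\sqrt{d/\log d})$ in front of $\varepsilon|J|$. Deterministic algorithms have $r_s=\bar r_s$, so none of them satisfies Theorem 4.1.

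## 6 Conclusions

We showed that $\Phi(S)$ determines, up to logarithms, what a coalition of dissimilar agents can guarantee alone, and that one algorithm delivers all of these guarantees together. It remains open whether this can be done in polynomial time or with little communication. We also leave open the case of simultaneous play by coalitions with many more than $T$ members, where the first round alone can cost more than $\Phi(S)$.

## A Proof of Upper Bound

We use three facts throughout:

- $K\le L$.
- $\ln(4MK|\mathcal N|/\delta)\le3dL$.
- If $\varepsilon_{im}\le\Delta_j$ and $j\le K$, then $\|\theta_m-\theta_i^\circ\|_2\le2\Delta_j$.

### A.1 Proof of Lemma 4.1

Let $\Sigma$ range over the compact convex hull of $\{xx^\top:x\in A\}$. The function $\sum_i\nu_i\operatorname{tr}(W_iH)$ is continuous and linear in $\nu$. It is concave in $\Sigma$ because matrix inversion is operator convex. It therefore has a saddle point, at which its value is $\phi=\min_i\operatorname{tr}(W_iH)$.

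Put $W=\sum_i\nu_iW_i$. The derivative of $H$ in a direction $D$ is $GDG$. Optimality of $\Sigma$ in the direction $xx^\top-\Sigma$, together with (2), gives

$$\|Gx\|_W^2\le\operatorname{tr}(WG\Sigma G)\le\operatorname{tr}(WH)=\phi.\qquad\square$$

### A.2 Proof of Lemma 4.2

Fix a pool $(i,j)$ and omit its subscripts. Since $\operatorname{tr}H\le1$, we always have $\det V\le(1+MT)^d\le2^{dL}$. The determinant doubles in any round in which the pool closes, so there are at most $dL$ such rounds.

While the pool is open, $V\succeq\bar V$ and $\det V\le2\det\bar V$, which imply $V\preceq2\bar V$. A step admitted at level $\ell$ comes from a failed test, so it multiplies $\det V$ by at least

$$1+\operatorname{tr}(V^{-1}H)\ge1+\gamma_\ell/2\ge e^{\gamma_\ell/4}.$$

Let $Y_s=\gamma_\ell$ if step $s$ is admitted at level $\ell$, and let $Y_s=0$ if it is not admitted. It follows that

$$\sum_sY_s\le4dL.\tag{8}$$

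**Part (a).** Sums in this part range over the steps admitted so far, and $m(s)$ is the agent of step $s$. Put

$$U=V-I=\sum_sH_s,\qquad \xi_s=G_sx_sy_s-H_s\theta_{m(s)}.$$

Given $\mathcal F_s$ and the option drawn, admission is determined and $\xi_s$ has mean zero. For fixed $v\in\mathcal N-\theta_i^\circ$, apply Lemma C.1 with $\zeta=\langle v,G_sx_s\rangle/24$. By (2),

$$\exp\Big(\tfrac1{24}\sum_s\langle v,\xi_s\rangle-\tfrac1{192}\|v\|_U^2\Big)$$

is a supermartingale. By Lemma C.2 and a union bound, with probability at least $1-\delta/4$,

$$\sum_s\langle v,\xi_s\rangle\le\tfrac18\|v\|_U^2+72dL$$

for all pools, all such $v$ and all times.

At the start of a round, take $v=\hat\theta-\theta_i^\circ$. Optimality in (3) gives

$$\begin{aligned}\tfrac12\|v\|_U^2&\le\sum_s\langle v,\xi_s\rangle+\sum_s\langle v,H_s(\theta_{m(s)}-\theta_i^\circ)\rangle\\&\le\tfrac14\|v\|_U^2+72dL+2\sum_s\|\theta_{m(s)}-\theta_i^\circ\|_{H_s}^2.\end{aligned}$$

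By (2), a step admitted at level $\ell$ contributes at most $4\Delta_j^2/\rho_{\ell j}=4Y_s$ to the last sum. Equation (8) now yields $\|v\|_U^2\le416dL$. Adding $\|v\|_2^2\le4$ proves (a).

**Part (b).** Since $e^{-y}\le1-y/2$ on $[0,1]$, the process $\exp\sum_s\big(\frac12\mathbb E[Y_s\mid\mathcal F_s]-Y_s\big)$ is a supermartingale. With probability at least $1-\delta/4$, every pool therefore satisfies

$$\sum_{(s,\ell)\in O_{ij}}\frac{p_{s,\ell}}K\gamma_\ell=\sum_s\mathbb E[Y_s\mid\mathcal F_s]\le2(4dL+3dL).$$

Multiplying by $K\beta$ proves (b). $\square$

### A.3 Proof of Lemma 4.3

Fix a level $\ell$, and write $\Delta=\Delta_\ell$ and $\alpha=\alpha_\ell$. Stop all processes before the first round in which (a) fails for some pool. Whether it fails is determined at the start of that round.

**One step.** Consider a prediction $u$ on a set $A$ for agent $m$, and let $j=j_\ell$. Since $p_{s,\ell}\Gamma=\rho_{\ell j}$, the conditional mean of (4) is

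$$\mu=\theta_m+G\sum_i\nu_i(\hat\theta_{ij}-\theta_m).$$

For $x\in A$, part (a), Jensen's inequality and the passed test give

$$|\langle x,\mu-\theta_m\rangle|\le\sum_i\nu_i\Big(\sqrt\beta\,\|Gx\|_{\bar V_{ij}^{-1}}+2\Delta_j\Big)\le\sqrt{\beta\gamma_\ell}+2\Delta_j\le3\Delta.\tag{9}$$

We also have $|u|_A\le4$. Otherwise $|\theta-u|_A>3\ge\max\{|\theta|_A,6\Delta\}$ for every $\theta\in\mathcal N$, and each term of (5) would be strictly smaller at $0$. Consequently $|\mu-u|_A\le7$.

For $a\in\mathbb B$, the random part of $\langle a,\tilde\theta_{s,\ell}\rangle$ is $\zeta y_s$, where $\zeta=\Gamma\mathbf 1\{\text{Audit}(\ell)\}\langle a,Gx_s\rangle$. By (2),

$$|\zeta|\le\Gamma,\qquad\mathbb E[\zeta^2\mid\mathcal F_s]\le p_{s,\ell}\Gamma^2/\rho_{\ell j}=\Gamma.\tag{10}$$

**One round.** Condition on the start of a round, including its decision sets. All bets and all means $\mu$ are then fixed. Each gambler's final stake $\Lambda$ satisfies $\alpha\Lambda\le1/80+\alpha\le1/40$, and its centered payoff $X-\mathbb EX$ is a sum of martingale differences. From (10), Lemma C.1 and $16L\alpha\Gamma=\Delta\le1$, we obtain

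$$|\mathbb EX|\le7\alpha\Lambda\le\tfrac14,\qquad\operatorname{Var}X\le2\alpha^2\Gamma\Lambda\le\tfrac18\alpha\Delta\Lambda,\tag{11}$$

$$\mathbb Ee^{-4LX}\le\exp\big(28L\alpha\Lambda+48L^2\alpha^2\Gamma\Lambda\big)\le\exp(31L\alpha\Lambda)\le e^L.$$

Since $z_+\le e^{4Lz}$ for all real $z$, the last bound gives $\mathbb E(-X-\frac12)_+\le e^{-L}\le1/T$.

**Total wealth.** Equation (6) implies $\sum_gw_gX_g=0$. Moreover,

$$\max\{1+X,\tfrac12\}=1+X+(-X-\tfrac12)_+.$$

The expected total wealth therefore grows by a factor of at most $1+1/T$ per round. By Markov's inequality, with probability at least $1-\delta/4$ the final total wealth at every level is at most $4eKM|\mathcal N|/\delta\le e^{1+3dL}$.

**The gambler $(i,\theta_i^\circ)$.** Whenever this gambler has $\lambda_g>0$, we have $|\theta_i^\circ-u|_A\ge6\Delta$. It is then active, so (9) gives $|\mu-\theta_i^\circ|_A\le5\Delta$. By (6), $\langle a_g,\mu-u\rangle\ge\Delta$, and hence $\mathbb EX\ge\alpha\Delta\Lambda$.

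For every real $X$, we have $1/\max\{1+X,\frac12\}\le1-X+2X^2$. Together with (11), this gives

$$\mathbb E\frac1{\max\{1+X,\frac12\}}\le1-\tfrac12\mathbb EX+2\operatorname{Var}X\le e^{-\alpha\Delta\Lambda/4}.$$

Let $\Lambda^{\rm tot}$ be the stake accumulated over rounds. Then $\exp(\alpha\Delta\Lambda^{\rm tot}/4)/w_g$ is a supermartingale starting at 1. With probability at least $1-\delta/4$, it ends below $e^{3dL}$ for all $i$ and $\ell$. Since $w_g$ is at most the total wealth,

$$\alpha\Delta\Lambda^{\rm tot}\le4(1+6dL)\le28dL.\qquad\square$$

### A.4 Proof of Theorem 4.1

Work on the event of probability at least $1-\delta$ on which the conclusions of Lemmas 4.2 and 4.3 hold. The remaining argument is deterministic, so it covers all $J$ at once. Let $n=|J|\ge1$.

If $\varepsilon>1/2$, the claim follows from $\bar r_s\le2$. Otherwise, take the largest $j\in[K]$ with $\Delta_j\ge\varepsilon$. Then $n\Delta_j\le2\varepsilon n+1$, and all agents of $J$ belong to pool $(i,j)$. The rounds in which this pool closes contribute at most $2qdL$. Remove their steps from $J$.

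For $s\in J$, call a level $\ell\le j$ *accurate* if $u_{s,\ell}$ is computed and $|\theta_i^\circ-u_{s,\ell}|_{A_\ell}\le6\Delta_\ell$. Let $\ell_s$ be the first level that is not accurate, or $j+1$ if all are accurate.

At an accurate level, $|\theta_m-u_{s,\ell}|_{A_\ell}\le8\Delta_\ell$. If $A_\ell$ contains an optimal action, then that action survives, and every survivor has regret at most $32\Delta_\ell$. By induction, for each $\ell\le\ell_s$ all actions in $A_\ell$ have regret at most $64\Delta_\ell$. The action played lies in $A_{\ell_s}$ unless an option from an earlier level is drawn. Therefore

$$\sum_{s\in J}\bar r_s\le128\underbrace{\sum_{s\in J}\sum_{\ell<\ell_s}p_{s,\ell}\Delta_\ell}_{I_1}+64\underbrace{\sum_{s\in J}\Delta_{\ell_s}}_{I_2}.$$

**The term $I_1$.** If $j_\ell\ge j$, then $p_{s,\ell}\Delta_\ell\le2^{\ell-j-1}\Delta_j$. Such terms sum to at most $\Delta_j$ per step. If $j_\ell<j$, then $(s,\ell)\in O_{ij}$. Since $\sum_\ell p_{s,\ell}\le1$, Cauchy–Schwarz and Lemma 4.2(b) give

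$$I_1\le n\Delta_j+\sqrt{14dLK\beta n}=n\Delta_j+O(dL^2\sqrt n).$$

**The term $I_2$.** There are four cases.

1. *All levels through $j$ are accurate.* These steps contribute at most $n\Delta_j$.

2. *All tests fail at level $\ell_s\le j$.* Then $(s,\ell_s)\in O_{ij}$ and $p_{s,\ell_s}=1/(2K)$. Lemma 4.2(b) bounds the sum of $\Delta_{\ell_s}^2$ over these steps by $28dLK^2\beta$. By Cauchy–Schwarz, they contribute $O(dL^2\sqrt n)$.

3. *A prediction is made at level $\ell=\ell_s\le j$, and gambler $(i,\theta_i^\circ)$ is active.* Its bet has $\lambda_g=1$. By Lemma 4.3, there are at most $28dL/(\alpha_\ell\Delta_\ell)=O(d^2L^4/\Delta_\ell^2)$ such steps at level $\ell$. Summing two geometric series, these steps contribute at most
$$\sum_\ell\min\{n\Delta_\ell,\ Cd^2L^4/\Delta_\ell\}=O(dL^2\sqrt n).$$

4. *A prediction is made at level $\ell=\ell_s\le j$, and that gambler is inactive.* Since $\varepsilon_{im}\le\Delta_j\le\Delta_\ell$, its stake in this round exceeds $1/(80\alpha_\ell)$. By Lemma 4.3, this occurs in at most $2240dL/\Delta_\ell$ rounds. Each such round contributes at most $q\Delta_\ell$, so the total over all levels is $O(qdL^2)$.

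Adding these bounds proves the theorem. $\square$

### A.5 Proof of Theorem 4.2

For each block $B$ of an optimal partition in (1), apply Theorem 4.1 with any $i\in B$, $\varepsilon=\varepsilon_B$, $J=[T]\times B$ and $q=|B|$. This bounds the sum of $\bar r_s$ over the steps of $S$ by $CL^2(\Phi(S)+d|S|)$.

Since $e^z\le1+2z$ on $[0,1]$, we have $\mathbb E[e^{r_s/2}\mid\mathcal F_s]\le e^{\bar r_s}$. By Lemma C.2, with probability at least $1-\delta$ every agent $m$ satisfies

$$\sum_tr_{(t,m)}\le2\sum_t\bar r_{(t,m)}+2\ln(M/\delta).$$

Summing over $m\in S$ proves the first claim.

If $|S|\le T$, then $d|S|\le d\sqrt{|S|T}\le\Phi(S)$. For $\delta=1/(2MT)$, the failure event adds at most 2 to the expectation. $\square$

## B Proofs of Lower Bounds

### B.1 Proof of Theorem 4.3

**A family of hard instances.** Let $0<\tau\le1$. Suppose that $S$ contains disjoint *cells*, at pairwise distance at least $2\tau$, such that each cell $B$ satisfies $\tau^2|B|T\le d^2/16$. We claim that

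$$\mathcal R^\star(S)\ge\frac{\tau T}2\sum_B|B|.\tag{12}$$

Draw independent uniform vectors $\sigma_B\in\{\pm1\}^d$ and set

$$\theta_m=\sum_B\big(\tau-\operatorname{dist}(m,B)\big)_+\,\sigma_B/\sqrt d.$$

At most one summand is nonzero, so $\theta_m\in\mathbb B$. Each summand is 1-Lipschitz in $m$. If $m$ and $m'$ have nonzero summands for different cells $B$ and $B'$, then

$$\|\theta_m-\theta_{m'}\|_2\le2\tau-\operatorname{dist}(m,B)-\operatorname{dist}(m',B')\le\varepsilon_{mm'}.$$

The parameters are therefore admissible. Give members of cells the decision set $\mathbb B$, give all other agents $\{0\}$, and use independent standard Gaussian noise.

We now apply Assouad's method. Fix a cell $B$, and let $\bar\sigma$ be the posterior mean of $\sigma_B$ given the whole transcript. For a coordinate $l$, condition on all other signs, and let $P_\pm$ be the laws of the transcript under the two values of this sign. Jensen's and Pinsker's inequalities bound $\mathbb E\bar\sigma_l^2$ by twice the conditional mutual information between the sign and the transcript. Convexity and the chain rule for KL divergence then give

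$$\mathbb E\bar\sigma_l^2\le\tfrac12\mathbb E\big[\mathrm{KL}(P_+\|P_-)+\mathrm{KL}(P_-\|P_+)\big]=\frac{2\tau^2}d\,\mathbb E\sum_{s\in[T]\times B}x_{s,l}^2.$$

Summing over $l$ gives $\mathbb E\|\bar\sigma\|_2^2\le2\tau^2|B|T/d\le d/8$. Each step of the cell thus has expected reward $\tau\,\mathbb E\langle\bar\sigma,x_s\rangle/\sqrt d\le\tau/2$, while the optimal reward is $\tau$. This proves (12), whether agents act simultaneously or in turn.

**Choosing a scale.** Let $k=|S|$ and $h=\log_2(2k)$. Consider the at most $h$ scales $a=2^{-l}d/\sqrt T$, for $0\le l\le\lfloor\log_4k\rfloor$, in increasing order of $a$. At scale $a$, as long as some remaining agent has at least $d^2/(a^2T)$ remaining agents within distance $a$ (counting itself), remove those agents as a block.

Such a block $B$ has diameter at most $2a$ and costs at most $3a|B|T$ in (1). At the last scale the threshold is 1, so every agent is removed. Let $S_a$ be the set removed at scale $a$. For some $a$,

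$$a|S_a|T\ge\Phi(S)/(3h).\tag{13}$$

Every agent of $S_a$ has fewer than $4d^2/(a^2T)$ agents of $S_a$ within distance $a/2$. At the smallest scale, this holds because that number exceeds $k$. At any other scale, it holds because the removals at scale $a/2$ had finished.

**Choosing the cells.** We use ball growing [Awerbuch, 1985] with increment $\omega=a/(2h)$. Pick a remaining agent of $S_a$, and let $n_l$ count the remaining agents of $S_a$ within distance $l\omega$ of it. The least $l\ge0$ with $n_{l+1}\le2n_l$ is at most $\log_2k$. Declare the ball of radius $l\omega$ a cell, delete the ball of radius $(l+1)\omega$, and repeat.

The cells cover at least half of $S_a$ and are more than $\omega$ apart. Each has radius at most $a/2$, and hence fewer than $4d^2/(a^2T)$ members. Since $a\le1$, inequality (12) applies with $\tau=a/(8h)$. Together with (13), it gives

$$\mathcal R^\star(S)\ge\frac{a|S_a|T}{32h}\ge\frac{\Phi(S)}{96h^2}.$$

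For $\varepsilon$-MALCB, apply (12) to the single cell $S$ with $\tau=d/(4\sqrt{kT})$. If $\varepsilon>0$, also apply it to the singletons with $\tau=\min\{\varepsilon/2,d/(4\sqrt T)\}$. Remark 3.1 completes the proof. $\square$

### B.2 Proof of Proposition 5.1

With the stated tuning, H-LinUCB uses weighted ridge regression with regularizer 1 in all rounds before $T$. It plays optimistically with a confidence radius of at least 1. An action $x$ receives weight at most $\sqrt{2d}\,T^{-3/2}/\|x\|_{V^{-1}}$, where $V$ is the current weighted Gram matrix.

Let all parameters equal $-e_1$ and let the noise be zero. Give agent 1 the set $\{0,e_1\}$ and all others the set $\{e_2\}$. The Gram matrix is diagonal. For agent 1, its first entry $v$ increases by at most $\sqrt{2dv}\,T^{-3/2}$ per round. By induction, $v\le1+2\sqrt{d/T}\le2$.

The optimistic value of $e_1$ is therefore at least $-(v-1)/v+1/\sqrt v>0$. Agent 1 plays $e_1$, and incurs regret 1, in every round before $T$. $\square$

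### B.3 Proof of Proposition 5.2

We adapt the nearly orthogonal construction of Du et al. [2020]. By Hoeffding's inequality for random sign vectors, there are unit vectors $v_1,\dots,v_M\in\mathbb R^{d-1}$ whose pairwise inner products are at most $\omega=\sqrt{4\ln(2M)/(d-1)}$ in absolute value. Put $z_m=(v_m,1)/\sqrt2$. Split the horizon into $M$ windows of length $M$. Agent $m$ receives $\{0,z_m\}$ in window $m$ and $\{0\}$ otherwise.

In instance 0, all parameters equal $\sqrt2\Delta(0,-1)$. In instance $i\in[M]$, set

$$\theta_i=\sqrt2\Delta(2v_i,-1),\qquad\theta_m=\sqrt2\Delta\big(2v_i-2\langle v_i,v_m\rangle v_m,\,-1\big)\quad(m\ne i).$$

The norms are at most $\sqrt{10}\Delta$ and the pairwise distances are at most $4\sqrt2\Delta\omega$. For small enough $c$, all instances are admissible. Action $z_m$ pays agent $m$ exactly $-\Delta$, except in instance $m$, where it pays $\Delta$.

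In instance 0, let $Z$ count the agents that ever play their nonzero action. If $\Pr(Z\ge M/4)\ge1/4$, this instance proves the claim. Otherwise $\mathbb EZ\le M/2$, so some agent $i$ never plays $z_i$ with probability at least $1/2$. The same holds in instance $i$, since the two instances give identical observations until that action is played. On this event, all $M$ steps of agent $i$ in its window have regret $\Delta$. $\square$

## C Supporting Lemmas

**Lemma C.1.** *Let $\zeta$ be a bounded function of the draw at step $s$. Take expectations given $\mathcal F_s$, or given $\mathcal F_s$ and the option drawn. Then $\mathbb E(\zeta y_s)^2\le2\mathbb E\zeta^2$. If $|\zeta|\le1$, then also*

$$\mathbb E\exp\big(\zeta y_s-\mathbb E[\zeta y_s]\big)\le\exp(3\mathbb E\zeta^2).$$

*Proof.* Given the draw, $y_s$ has mean in $[-1,1]$ and variance at most 1. This gives the first claim.

For the second, put $z=\zeta\langle x_s,\theta_m\rangle+\zeta^2/2$, so that $|z|\le\frac32|\zeta|\le\frac32$. Sub-Gaussianity and the inequality $e^z\le1+z+z^2$ for $z\le\frac32$ give

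$$\mathbb Ee^{\zeta y_s}\le\mathbb Ee^z\le1+\mathbb E[\zeta y_s]+3\mathbb E\zeta^2\le\exp\big(\mathbb E[\zeta y_s]+3\mathbb E\zeta^2\big).\qquad\square$$

**Lemma C.2 (Ville's inequality).** *If $(Z_n)$ is a nonnegative supermartingale with $Z_0=1$, then $\Pr(\sup_nZ_n\ge1/\delta)\le\delta$ for every $\delta>0$.*
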